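# Randomly initialized Kullback–Leibler factorization with many components: geometric convergence to positive exact solutions for all positive matrices and generic positive tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** Zafeiriou and Petrou stated that the multiplicative update rules for Nonnegative Tensor Factorization (NTF) with the Kullback–Leibler (KL) divergence converge, and that the limit is a Kuhn–Tucker point if no component vanishes. We strengthen both conclusions when the number $K$ of components is large and the start is random. The data may be any matrix with positive entries, or any positive tensor of order $n\ge3$ outside a closed null set. The initial components are independent and identically distributed, with bounded weights and with a density that may be concentrated in an arbitrarily small region. We prove that, for every $M$, with probability at least $1-Ce^{-MK}$, every entry of every factor converges geometrically to a positive limit, and the limit is an exact factorization. The constants are not explicit, but they do not depend on $K$, and one start serves all data in a given compact set of such tensors. An example shows that the failure probability can be as large as $e^{-CK\log K}$.

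**Keywords** Nonnegative Tensor Factorization · Kullback–Leibler divergence · Multiplicative updates · Overparameterization · Geometric convergence

## 1 Introduction

Nonnegative Matrix Factorization (NMF) approximates a nonnegative matrix by a sum of $K$ nonnegative matrices of rank one. Its best known algorithm is the multiplicative scheme of Lee and Seung (2000). In Finesso and Spreij (2006), the KL version was derived as an alternating minimization, and in Zafeiriou and Petrou (2011) this derivation was extended to tensors of any order.

Theorems 2.1 and 2.2 of the latter paper assert that the components converge and that, if none vanishes, the limit is stationary. They give no rate, they do not say when a component vanishes, and they do not distinguish good stationary points from bad ones. Moreover, the convergence proof deduces the Cauchy property from summability of the *squared* Hellinger increments, which is insufficient. We therefore do not rely on it.

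Convergence of iterates is now usually derived from the Łojasiewicz inequality (Absil et al. 2005). In Leplat (2026), this was done for a variant of the tensor updates with entries bounded away from zero. In Chen et al. (2026) and Salek and Hayashi (2026), the boundary was handled for related entropic methods through square-root coordinates. These results concern stationarity.

Global optimality has been studied through overparameterization. In Chizat and Bach (2018), many-particle gradient flows were shown to reach a global minimizer if they converge and the initial particles cover all directions. In Chizat (2022), exponential rates were obtained for nondegenerate sparse problems, again from a widely spread start. In Wang et al. (2026), convergence and global optimality of a measure-valued descent for Gaussian mixtures were obtained using a finite-dimensional gradient inequality. Versions of Expectation Maximization (EM) converge globally for separated Gaussian mixtures (Zhou et al. 2025) and for univariate ones (Balanov and Bendory 2026). Surplus components can, however, make EM sublinear (Dwivedi et al. 2020).

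We study the unmodified NTF rules with many random components of bounded weight. For all positive matrices, and for positive tensors outside a null set, our contributions are the following.

- Any initial density leads to an exact factorization. No assumption is made on its support.
- The convergence is geometric, uniformly in $K$, and no entry of any factor tends to zero. For matrices this includes data of low rank.
- The probability of failure decays faster than every exponential in $K$, even if one start must serve a whole compact set of data.

Several ideas are borrowed. The finite-length argument follows the works above, combined with the reduction of mixing measures by Carathéodory's theorem (Lindsay 1983), and we do not claim it as new. Volume preservation for replicator dynamics goes back to Eshel and Akin (1983). Instability from a vanishing trace appears in Kleinberg et al. (2009), and invariant cones are standard in stable manifold theory (Shub 1987). Dimension counts for generic data were used in low-rank optimization by Boumal et al. (2016).

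Section 2 describes the algorithm and Sect. 3 states the main result. Section 4 interprets the algorithm as an iteration on mixing measures and gives the intermediate results. Section 5 concludes. All proofs are in the Appendices.

## 2 Nonnegative Tensor Factorization with the KL divergence

### 2.1 Notation and update rules

Fix $n\ge2$ and $X=\{1,\dots,I_1\}\times\dots\times\{1,\dots,I_n\}$, with all $I_j\ge 2$, and let $N=|X|$. A tensor is a function $v$ on $X$, and $|v|=\max_x|v(x)|$. Products and quotients of tensors are elementwise. Throughout, the data $P$ is a probability tensor with **positive entries**.

Let $\Delta$ be the product of the probability simplices of the $n$ modes, $d$ its dimension and $\Delta^\circ$ its relative interior. Lines, faces and Lebesgue measure in $\Delta$ refer to the coordinates $q_j(i)$. A point $q=(q_1,\dots,q_n)\in\Delta$ defines the tensor $q(x)=\prod_jq_j(x_j)$. We write

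$$\langle v,q\rangle=\sum_xv(x)q(x),\qquad v_j(i;q)=\sum_{x:\,x_j=i}v(x)\prod_{k\ne j}q_k(x_k).$$

A factorization has weights $a_l>0$ summing to one and components $q^l\in\Delta$, $l=1,\dots,K$. Its factor matrices are $\mathbf Q_1(i,l)=a_lq^l_1(i)$ and $\mathbf Q_j(i,l)=q_j^l(i)$ for $j\ge2$. Put

$$\hat P=\sum_la_lq^l,\qquad R=P/\hat P,\qquad D=\sum_xP(x)\log R(x).$$

A *step* on a set $S$ of modes updates every component by

$$a'=a\langle R,q\rangle,\qquad q_j'(i)=q_j(i)\frac{R_j(i;q)}{\langle R,q\rangle}\quad(j\in S),\tag{1}$$

and leaves the other modes unchanged. Let $S_t$ be the set used at step $t$. All our results hold for both of the following schedules.

- *Simultaneous:* $S_t=\{1,\dots,n\}$. This is the alternating minimization (57)–(59) of Zafeiriou and Petrou (2011), from which they derive their rules (48)–(49).
- *Sequential:* $S_t$ runs cyclically through $\{1\},\dots,\{n\}$. Up to column scaling, this is the Lee–Seung scheme.

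A *sweep* consists of $m$ steps, where $m=1$ and $m=n$, respectively.

### 2.2 Random initialization

Draw independent pairs $(\alpha_l,q^l)$ from a law $\nu$, and set $a_l=\alpha_l/\sum_k\alpha_k$. We call $\nu$ *admissible* if $\alpha$ is positive and bounded and $q$ has a Lebesgue density on $\Delta$. The variables $\alpha$ and $q$ may be dependent. For example, one may draw all entries of the factor matrices independently and uniformly from $[0,1]$, or from $[1,1+\varepsilon]$, and then normalize.

## 3 Convergence properties

**Theorem 3.1** *There is a relatively closed Lebesgue-null set $Z$ of positive probability tensors, depending only on $I_1,\dots,I_n$ and empty when $n=2$, with the following property.*

*Let $\mathcal P$ be a compact set of positive probability tensors disjoint from $Z$, let $\nu$ be admissible, and let $M>0$. There are $C<\infty$ and $\kappa\in(0,1)$ such that, for every $K$, with probability at least $1-Ce^{-MK}$ the following holds simultaneously for all $P\in\mathcal P$. The factor matrices converge to matrices $\mathbf Q_j^\infty$ with positive entries,*

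$$P(x)=\sum_{l=1}^K\prod_{j=1}^n\mathbf Q_j^\infty(x_j,l)\qquad(x\in X),$$

*and*

$$\max_{j,i,l}\left|\log\frac{\mathbf Q_j^{(t)}(i,l)}{\mathbf Q_j^\infty(i,l)}\right|\le C\kappa^t\qquad(t\ge0).\tag{2}$$

The proof is given in Appendix 13. On this event no column vanishes, and the limit is an interior global minimizer. Taking $t=0$ in (2) shows that each entry ends within a bounded factor of its initial value.

The theorem is informative only for large $K$, and we have no explicit threshold. For $n\ge3$, the set $Z$ contains the positive tensors of small nonnegative rank, so these are not covered.

The next result shows that the probability cannot in general be replaced by one, however large $K$ is. It also shows that vanishing columns do occur.

**Proposition 3.1** *Let $P^\circ$ be the $2\times2\times2$ tensor whose entry is $11/96$, $9/96$, $19/96$ or $1/96$ when $0$, $1$, $2$ or $3$ indices equal $2$. Initialize with independent uniform entries in $[0,1]$. There is $C$ such that, for all $P$ near $P^\circ$ and all $K\ge2$, with probability at least $e^{-CK\log K}$, all but one of the weights tend to zero and $D$ stays bounded away from zero.*

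The proof is given in Appendix 14.

## 4 A probabilistic interpretation: the algorithm on mixing measures

### 4.1 Setup and update gain

Let $\mu^0$ be a probability measure on $\Delta$ with $\int q\,d\mu^0>0$ as a tensor. Give each *label* $\lambda\in\Delta$ the initial state $a^0_\lambda=1$, $q_\lambda^0=\lambda$, and apply (1) with

$$\mu^t=\int a_\lambda^t\,\delta_{q_\lambda^t}\,d\mu^0(\lambda),\qquad \hat P^t=\int q\,d\mu^t(q).$$

The choice $\mu^0=\sum_la_l\delta_{q^l}$ recovers Sect. 2. Let $D_t$ be the divergence at step $t$, and put

$$\phi^t=R^t-1,\qquad\rho_t=|\phi^t|,\qquad z^t(\lambda,x)=\sqrt{a_\lambda^tq_\lambda^t(x)},\qquad h_t=\|z^{t+1}-z^t\|.$$

Here $\|\cdot\|$ is the $L^2$ norm for $\mu^0$ times counting measure. Omitting $t$ and $\lambda$ from $a$ and $q$, define

$$(L_0^tv)(\lambda)=\sqrt a\,\langle v,q\rangle,\qquad(L_j^tv)(\lambda,i)=\sqrt{aq_j(i)}\,v_j(i;q).$$

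Jensen's inequality gives $\|L_0^tv\|\le\|L_j^tv\|\le|v|$. Finally, let

$$A^\mu(v)=\int\sum_{j=1}^n\sum_iq_j(i)v_j(i;q)^2\,d\mu(q),\qquad A^t(v)=A^{\mu^t}(v)=\sum_{j=1}^n\|L_j^tv\|^2 .$$

The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 4.1** *The sequence $D_t$ is nonincreasing. With constants depending only on $X$, a lower bound for $\min P$ and an upper bound for $D_0$:*

(a) *all entries of $\hat P^t$ and $R^t$ lie in $[c,C]$, and $c\rho_t^2\le D_t\le\rho_t^2$;*

(b) *$h_t^2\le D_t-D_{t+1}$, and $\|L_j^t\phi^t\|^2\le C(D_t-D_{t+1})$ for $j\in S_t\cup\{0\}$;*

(c) *$|\phi^t-\phi^s|\le C\|z^t-z^s\|$, and $\|L_j^tv-L_j^sv\|\le3|v|\,\|z^t-z^s\|$ for $0\le j\le n$;*

(d) *$A^t(\phi^t)\le C(D_t-D_{t+m})$.*

**Proposition 4.1** *We have $\sum_th_t<\infty$. For $\mu^0$-almost every $\lambda$, the weight $a_\lambda^t$ converges, and $q_\lambda^t$ converges if $a_\lambda^\infty>0$. The measures $\mu^t$ converge weakly to $\mu^\infty=\int a^\infty_\lambda\delta_{q_\lambda^\infty}\,d\mu^0$, and $A^\infty(\phi^\infty)=0$. If $D_t\to0$, then $\sum_tD_t<\infty$.*

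The proofs are given in Appendices 6 and 7. For positive $P$, the proposition supplies the step missing from the proof of Theorem 2.1 of Zafeiriou and Petrou (2011).

### 4.2 Critical and flat components

We call $q\in\Delta$ *critical* for a tensor $v$ if $\langle fv,q\rangle=0$ for every function $f$ of one coordinate. We call it *flat* for $v$ if this holds for every function of two coordinates. Thus $A^\mu(v)=0$ exactly when every point of $\operatorname{supp}\mu$ is critical for $v$. When $n=2$, flatness means that $v(x)=0$ whenever $q(x)>0$.

**Lemma 4.2** *Let $n\ge3$. There is a relatively closed null set $Z$ of positive probability tensors such that the following holds for $P\notin Z$. If $\hat P=\int q\,d\mu>0$ and every point of $\operatorname{supp}\mu$ is flat for $P/\hat P-1$, then $A^\mu$ is positive definite and $\hat P=P$.*

The proof is given in Appendix 8. For $n=2$ we put $Z=\emptyset$.

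Define a vector field on $\Delta$ by

$$Y_v(q)_j(i)=q_j(i)\bigl(v_j(i;q)-\langle v,q\rangle\bigr).$$

A step with $R=1+v$ adds $Y_v(q)_j/(1+\langle v,q\rangle)$ to $q_j$ for $j\in S$. The next two lemmas show that critical points which are not flat repel along their own face, meaning the smallest face of $\Delta$ that contains them.

**Lemma 4.3** *Let $q^*$ be critical but not flat for $v$. Let $\Psi$ be the time-one map of $Y_v$ or, if $1+v>0$, a sweep with $R=1+v$ held fixed. Then $\Psi(q^*)=q^*$, and $D\Psi(q^*)$ has spectral radius greater than one on the invariant tangent space of the face of $q^*$.*

**Lemma 4.4** *Let a linear map $J$ of $\mathbb R^d$ have spectral radius greater than one on an invariant subspace. There are a nonzero vector $e$ in that subspace and constants $\varepsilon,c,C>0$ with the following property. Let $U\subset\Delta$ be convex, and let $\Psi_1,\dots,\Psi_k$ be $C^1$ maps whose derivatives are within $\varepsilon$ of $J$ on $U$. If $q$ and $q+se$, and their successive images under $\Psi_1,\dots,\Psi_k$, all lie in $U$, then $|s|\le C\exp(-ck)$.*

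Both are proved in Appendix 9.

### 4.3 Volume and rotation

Let $U\subset\Delta$. We call a compact set $\Lambda\subset\Delta^\circ$ *trapped in $U$* if it has positive Lebesgue measure and

$$\Gamma_t=\{q_\lambda^t:\lambda\in\Lambda\}\subset U\quad\text{for all large }t.$$

Put $\tau_t=\sum_{s<t}\rho_s$. A trapped set cannot become thin too quickly.

**Lemma 4.5** *Each step acts on $\Delta^\circ$ as a diffeomorphism. Suppose also that $D_t\to0$. Let $e\ne0$ be tangent to the face of $q^*$, and let $\Lambda$ be trapped in a sufficiently small neighborhood of $q^*$. Then, for all large $t$, some line parallel to $e$ meets $\Gamma_t$ in a set of length at least $c(1+\tau_t)^{-d}$.*

The following estimate will show that the direction of a slowly decaying residual is almost constant over long periods.

**Lemma 4.6** *Let $n=2$ and $\omega_t=D_t-D_{t+3}$. There are numbers $E_t$ with $|E_t|\le C\omega_t$ and*

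$$c\,|\phi^{t+1}-\phi^{t+3}|^2\le E_t-E_{t+1}+C\rho_t\omega_t.\tag{3}$$

The proofs are given in Appendices 10 and 11.

### 4.4 The limit from a density

**Theorem 4.1** *If $P\notin Z$ and $\mu^0$ has a Lebesgue density, then $\hat P^\infty=P$ and $A^\infty$ is positive definite.*

The proof is given in Appendix 12. Positive definiteness makes the conclusion stable under perturbations of $P$ and $\mu^0$, which allows the passage to finite $K$.

## 5 Conclusions

With many components drawn from any admissible law, the KL multiplicative rules converge geometrically to a positive exact factorization, except on an event of superexponentially small probability. This holds for all positive matrices and for generic positive tensors. We leave open the exceptional tensors of order at least three, data with zero entries, and explicit bounds on $K$.

## Appendices

## 6 Proof of Lemma 4.1

Write $w=aq(x)$, $g=\langle R,q\rangle$ and $g_j(i)=R_j(i;q)$, and let primes denote the next step. Then

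$$w'=w\,g\prod_{j\in S}\frac{g_j(x_j)}g.\tag{4}$$

For $j\in S$, the functions $Rw$ and $w'$ have the same marginal in $(\lambda,x_j)$, namely $aq_jg_j$. Jensen's inequality at each $x$, followed by (4), gives

$$D_t-D_{t+1}=\sum_xP\log\frac{\hat P'}{\hat P}\ge\int\sum_xRw\log\frac{w'}w\,d\mu^0=\int\sum_xw'\log\frac{w'}w\,d\mu^0.\tag{5}$$

The last expression is a KL divergence between probability densities, so it is at least $h_t^2$.

Now $P(x)\log(1/\hat P^t(x))\le D_0+\log N$ and $R^t\ge P$. This gives the bounds on the entries. On bounded intervals, $\psi(s)=s\log s-s+1$ satisfies $c(s-1)^2\le\psi(s)\le(s-1)^2$. Since $D=\sum_x\hat P\psi(R)$, (a) follows.

Passing to the marginal in $(\lambda,x_j)$ bounds (5) below by $\int a\sum_iq_j(i)\psi(g_j(i))\,d\mu^0\ge c\|L^t_j\phi^t\|^2$. This proves (b).

The first part of (c) follows from (a) and $|\hat P^t-\hat P^s|\le2\|z^t-z^s\|$. Each value of $L_jv$ has the form $\sum vz^2/(\sum z^2)^{1/2}$, with sums over a slice $\{x_j=i\}$, or over $X$ if $j=0$. As a function of $z$, this has gradient of Euclidean norm at most $3|v|$. The second part follows.

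Each mode $j$ is updated at some step $s\in[t,t+m)$. Comparing $L_j^t\phi^t$ with $L_j^s\phi^s$ by (c), and applying (b), proves (d). ∎

## 7 Proof of Proposition 4.1

We use the inequality of Łojasiewicz (1963): if $F$ is real analytic near $y_0$, then $\|\nabla F\|\ge c|F-F(y_0)|^\theta$ near $y_0$, for some $c>0$ and $\theta\in[1/2,1)$.

Let $D_\infty=\lim D_t$. Consider measures $\mu$ with $N+1$ atoms, written as $a_l=s_l^2$ and $q_j^l(i)=u_j^l(i)^2$. The function

$$F(s,u)=\sum_x\bigl(P\log(P/\hat P)-P+\hat P\bigr)$$

of the unconstrained variables is analytic where $\hat P>0$. At normalized parameters $F=D$ and, with $\phi=P/\hat P-1$,

$$\frac{\partial F}{\partial s_l}=-2s_l\langle\phi,q^l\rangle,\qquad\frac{\partial F}{\partial u_j^l(i)}=-2a_lu_j^l(i)\phi_j(i;q^l).$$

Hence $\|\nabla F\|^2\le8A^\mu(\phi)$. The normalized parameters with $F\le D_0$ form a compact set. Covering its level $F=D_\infty$ by finitely many neighborhoods gives $\theta\in[1/2,1)$ such that

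$$A^\mu(\phi)\ge c\,|D-D_\infty|^{2\theta}\tag{6}$$

whenever $D\le D_0$ is close to $D_\infty$.

Inequality (6) extends to arbitrary $\mu$. Indeed, fix the residual $\phi$ of $\mu$. The continuous map $q\mapsto(q(\cdot),A^{\delta_q}(\phi))$ takes values in an affine space of dimension $N$. By Carathéodory's theorem, it has the same integral under some measure with $N+1$ atoms. That measure has the same $\hat P$, $\phi$, $D$ and $A(\phi)$.

Put $y_k=D_{km}-D_\infty$ and $b_k=y_k-y_{k+1}$. Lemma 4.1(d) gives $b_k\ge cy_k^{2\theta}$ for large $k$. Therefore

$$\sqrt{b_k}\le C\int_{y_{k+1}}^{y_k}y^{-\theta}dy,\qquad y_k\le C\int_{y_{k+1}}^{y_k}y^{1-2\theta}dy.$$

Summation and Lemma 4.1(b) give $\sum h_t<\infty$ and $\sum(D_t-D_\infty)<\infty$.

Thus $z^t$ converges in $L^2$ and almost everywhere. So $a^t$ converges in $L^1$ and almost everywhere, and $q^t$ converges where $a^\infty>0$. Weak convergence follows. Passing to the limit in Lemma 4.1(d) gives $A^\infty(\phi^\infty)=0$. ∎

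## 8 Proof of Lemma 4.2

Let $\tilde Z$ consist of the positive tensors $P$, not necessarily normalized, for which there are at most $N$ nonnegative rank-one tensors $w^l$ satisfying:

1. $\hat P=\sum_lw^l$ is positive;
2. $\phi=P/\hat P-1$ is orthogonal to $fw^l$, for every $l$ and every function $f$ of two coordinates;
3. the space $V$ spanned by all $fw^l$, with $f$ a function of one coordinate, is not $\mathbb R^X$.

This is a semialgebraic cone. Suppose that it has an interior point. By semialgebraic choice and generic smoothness of semialgebraic maps (Bochnak et al. 1998), there is an open set of $P$ on which the $w^l$ can be chosen as smooth functions of $P$, with constant number and constant supports.

On its support, $\log w^l$ is a sum of functions of one coordinate. Every directional derivative of $w^l$ therefore has the form $\bigl(\sum_jf_j(x_j)\bigr)w^l$. Hence $\operatorname{im}d\hat P\subset V$. Next, differentiate $\langle\phi,fw^l\rangle=0$ for a fixed function $f$ of one coordinate. By condition 2,

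$$\langle d\phi,fw^l\rangle=-\langle\phi,f\,dw^l\rangle=0.$$

Hence $\operatorname{im}d\phi\subset V^\perp$.

Since $P=\hat P(1+\phi)$, the map $P\mapsto(\hat P,\phi)$ has rank $N$. Both inclusions are thus equalities. The two ranks are lower semicontinuous and sum to $N$, so they are locally constant. By the constant rank theorem, $(\hat P,\phi)$ is locally a diffeomorphism onto a product $\mathcal M_1\times\mathcal M_2$ of submanifolds, and

$$V=T_{\hat P}\mathcal M_1=(T_\phi\mathcal M_2)^\perp .$$

As $\hat P$ and $\phi$ vary independently, $V$ is locally constant. Since $\hat P\in V$, the manifold $\mathcal M_1$ is open in $V$.

For a function $f$ of one coordinate, $f\hat P=\sum_lfw^l\in V$ for all $\hat P\in\mathcal M_1$. By linearity, $fV\subset V$. The indicator of each cell is a product of such functions, and $V$ contains a positive tensor. Thus $V=\mathbb R^X$, contradicting condition 3.

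So $\dim\tilde Z<N$. Let $Z$ be the relative closure of the set of probability tensors in $\tilde Z$. It is semialgebraic of dimension less than $N-1$, hence null.

Finally, let $P\notin Z$ and let $\mu$ be as in the lemma. By Carathéodory's theorem, $\hat P$ is a convex combination of at most $N$ points of $\operatorname{supp}\mu$. Its terms satisfy conditions 1 and 2, so $V=\mathbb R^X$. Any $v$ with $A^\mu(v)=0$ is orthogonal to $V$ and therefore vanishes. This applies in particular to $v=\phi$. ∎

## 9 Proofs of Lemmas 4.3 and 4.4

**Lemma 4.3.** Criticality means that $v_j(i;q^*)=0$ whenever $q_j^*(i)>0$. So $\langle v,q^*\rangle=0$ and $Y_v(q^*)=0$. Both maps preserve faces.

Write tangent vectors to the face as $(q_j^*\xi_j)_j$, where $\xi_j$ is a function on $\operatorname{supp}q_j^*$ with mean zero under $q_j^*$. Use the inner product $(\xi,\eta)=\sum_{j,i}q_j^*(i)\xi_j(i)\eta_j(i)$. In these coordinates, differentiation shows that $DY_v(q^*)$ is the operator $H$ given by

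$$(\xi,H\eta)=\sum_{j\ne k}\sum_xq^*(x)v(x)\xi_j(x_j)\eta_k(x_k).$$

It is symmetric, with zero diagonal blocks. It is nonzero because $q^*$ is critical but not flat. Having trace zero, it has a positive eigenvalue. This settles the time-one map, with derivative $\exp H$, and the simultaneous sweep, with derivative $I+H$.

The sequential sweep has derivative $J=(I+\pi_nH)\cdots(I+\pi_1H)$, where $\pi_j$ projects onto block $j$. Since $\pi_jH\pi_j=0$, applying $I+\pi_jH$ to $\eta$ increases $(\eta,H\eta)$ by $2\|\pi_jH\eta\|^2$. Hence $(J\xi,HJ\xi)-(\xi,H\xi)$ is a positive semidefinite form whose kernel lies in $\ker H$. It therefore dominates a positive multiple of $\|H\xi\|^2$, and so it dominates $c(\xi,H\xi)$. Thus

$$(J^k\xi,HJ^k\xi)\ge(1+c)^k(\xi,H\xi).$$

Choosing $(\xi,H\xi)>0$ shows that the spectral radius exceeds one. ∎

**Lemma 4.4.** Split $\mathbb R^d=W^u\oplus W^c$ according to whether the eigenvalues of $J$ have modulus greater than one or not. The given subspace contains a nonzero $e\in W^u$. Choose norms and $\beta_1>\beta_2>1$ such that $J$ multiplies norms by at least $\beta_1$ on $W^u$ and by at most $\beta_2$ on $W^c$. Use the maximum of the two norms, and take $\varepsilon<(\beta_1-\beta_2)/2$ in the associated operator norm.

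Suppose that the difference $y$ of two points of $U$ satisfies $\|y^u\|\ge\|y^c\|$. By the mean value inequality, the difference $\tilde y$ of their images satisfies

$$\|\tilde y^u\|\ge(\beta_1-\varepsilon)\|y\|\ge(\beta_2+\varepsilon)\|y\|\ge\|\tilde y^c\|.$$

Induction from $y=se$ gives $(\beta_1-\varepsilon)^k\|se\|\le\operatorname{diam}\Delta$. ∎

## 10 Proof of Lemma 4.5

Use the coordinates $\vartheta_j(i)=\log(q_j(i)/q_j(I_j))$, $i<I_j$, on $\Delta^\circ$. For $j\in S$, a step adds

$$\log\bigl(R_j(i;q)/R_j(I_j;q)\bigr)\tag{7}$$

to $\vartheta_j(i)$. This quantity does not depend on $\vartheta_j$. A sequential step is therefore a shear, and hence a diffeomorphism. A simultaneous step sends $\vartheta$ to the marginals of the distribution proportional to $R(x)q(x)$. This is the mean map of a minimal exponential family on a finite set, which is a diffeomorphism onto the interior of its convex support (Brown 1986), here $\Delta^\circ$.

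The $\vartheta$-derivatives of (7) are uniformly $O(\rho_t)$ and have zero diagonal blocks. The Jacobian determinant of step $t$ is thus $1+O(\rho_t^2)$. If $D_t\to0$, then $\sum\rho_t^2<\infty$ by Proposition 4.1. So the $\vartheta$-volume of $\Gamma_t$ is bounded below by a positive constant.

This volume has density $1/\prod_{j,i}q_j(i)$ on $\Delta^\circ$. Near $q^*$, the coordinates that are positive at $q^*$ are bounded below. The other coordinates, at most $d$ in number, are constant along lines parallel to $e$. By (1) and compactness of $\Lambda$, each is at least $\exp(-C(1+\tau_t))$ on $\Gamma_t$. Integrating $dy/y$ over this range gives $C(1+\tau_t)$.

If all lines parallel to $e$ meet $\Gamma_t$ in length at most $\ell$, Fubini's theorem therefore bounds its $\vartheta$-volume by $C\ell(1+\tau_t)^d$. The claim follows. ∎

## 11 Proof of Lemma 4.6

The orthogonal projection in $L^2(q)$ onto sums of functions of single coordinates $x_j$, $j\in S_t$, is

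$$\Pi v=\langle v,q\rangle+\sum_{j\in S_t}\bigl(v_j(x_j;q)-\langle v,q\rangle\bigr).$$

Define the symmetric form

$$B_t(u,v)=\int\langle\Pi u\cdot\Pi v,q\rangle\,d\mu^t=\sum_{j\in S_t}\langle L_j^tu,L_j^tv\rangle-(|S_t|-1)\langle L_0^tu,L_0^tv\rangle .$$

Then $0\le B_t(v,v)\le\sum_x\hat P^tv^2$. Set

$$E_t=B_t(\phi^t,\phi^{t+1})+B_{t+1}(\phi^{t+1},\phi^{t+1}).$$

Lemma 4.1(b),(c) give $|E_t|\le C\omega_t$.

Relabel the times $t,\dots,t+3$ as $0,\dots,3$, and write $\rho=\rho_0$, $\omega=\omega_0$, $\delta_k=\phi^k-\phi^{k+1}$ and $(u,v)=\sum_x\hat P^0uv$. Then $\sqrt\omega\le\rho$, $\rho_k=O(\rho)$ and $|\delta_k|=O(\sqrt\omega)$. Let $\approx$ denote equality up to $O(\rho\omega)$.

The multiplier in (4) equals

$$1+\Pi\phi+O\Bigl((g-1)^2+\sum_{j\in S}(g_j(x_j)-1)^2\Bigr).$$

Integrating and using Lemma 4.1(b), we obtain, for $k=0,1,2$,

$$\sum_xu(\hat P^{k+1}-\hat P^k)=B_k(\phi^k,u)+O(\omega|u|).$$

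Also, $\hat P^{k+1}-\hat P^k=\hat P^k\delta_k/R^{k+1}=\hat P^0\delta_k(1+O(\rho))$. Hence

$$(\delta_k,u)\approx B_k(\phi^k,u)\qquad\text{if }|u|=O(\sqrt\omega).\tag{8}$$

Since $n=2$, both schedules have $S_2=S_0$. For $j\in S_0\cup\{0\}$, Lemma 4.1 gives $\|L_j^2\phi^2\|=O(\sqrt\omega)$ and $\|(L_j^2-L_j^0)u\|=O(|u|\sqrt\omega)$. Consequently,

$$B_2(\phi^2,u)\approx B_0(\phi^2,u)\qquad\text{if }u=\phi^2\text{ or }|u|=O(\sqrt\omega).\tag{9}$$

Put $\delta=\delta_0+\delta_1$ and $G(u,v)=(u,v)-B_0(u,v)$, so that $0\le G(u,u)\le(u,u)$. Using $\phi^2=\phi^0-\delta$, (9) and (8), we find

$$\begin{aligned}E_0-E_1&\approx-B_0(\phi^0,\delta_0)+B_1(\phi^1,\delta_1)+2B_0(\phi^0,\delta)-B_0(\delta,\delta)\\&\approx-(\delta_0,\delta_0)+(\delta_1,\delta_1)+2(\delta_0,\delta)-B_0(\delta,\delta)=G(\delta,\delta).\end{aligned}$$

Let $\delta'=\phi^1-\phi^3=\delta-(\delta_0-\delta_2)$. By (8) and (9), $(\delta_0-\delta_2,\delta')\approx B_0(\delta,\delta')$. Therefore

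$$(\delta',\delta')\approx G(\delta,\delta')\le\tfrac12G(\delta,\delta)+\tfrac12(\delta',\delta').$$

Thus $(\delta',\delta')\le E_0-E_1+O(\rho\omega)$, which gives (3). ∎

## 12 Proof of Theorem 4.1

Every open neighborhood $U$ of a point of $\operatorname{supp}\mu^\infty$ admits a trapped set. Indeed, the labels with $a_\lambda^\infty>0$ and $q_\lambda^\infty\in U\cap\operatorname{supp}\mu^\infty$ have positive $\mu^0$-measure, hence positive Lebesgue measure. Each eventually stays in $U$. A compact subset of positive measure in $\Delta^\circ$ does so from a common time on. We always choose trapped sets in this way.

**Step 1: the limit is exact.** Suppose that $v=\phi^\infty\ne0$. By Proposition 4.1, all points of $\operatorname{supp}\mu^\infty$ are critical for $v$. One of them, $q^*$, is not flat. For $n\ge3$ this follows from Lemma 4.2. For $n=2$, choose $x$ with $v(x)\ne0$; since $\hat P^\infty(x)>0$, some $q^*\in\operatorname{supp}\mu^\infty$ has $q^*(x)>0$.

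The sweep maps converge in $C^1(\Delta)$ to the sweep $\Psi$ with $R=1+v$. Apply Lemmas 4.3 and 4.4 to $J=D\Psi(q^*)$, and take a set trapped in a small convex neighborhood of $q^*$. For a large multiple $t$ of $m$, letting $k\to\infty$ in Lemma 4.4 shows that $\Gamma_t$ meets each line parallel to $e$ at most once. So $\Gamma_t$ is null. But it is a diffeomorphic image of a set of positive measure. This contradiction proves $\hat P^\infty=P$.

Every point is flat for the zero tensor, so Lemma 4.2 completes the proof for $n\ge3$. From now on $n=2$.

**Step 2: $D_t=O(t^{-\gamma})$ for every $\gamma\in(1,2)$.** Suppose this fails for some $\gamma$. Then there are arbitrarily large powers of two $T$ with

$$D_{2T}\ge\max\{D_T/4,(2T)^{-\gamma}\},$$

since otherwise $x_k=2^{\gamma k}D_{2^k}$ would eventually satisfy $x_{k+1}\le\max\{x_k,1\}$. For these $T$, put $r=\sqrt{D_T}$ and $\sigma=rT$. Then $r\to0$, $\sigma\ge cT^{1-\gamma/2}$, and $r/2\le\rho_t\le Cr$ on $[T,2T]$.

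Since $\sum_{t\ge T}\omega_t\le3r^2$, some $t_0\in[T,3T/2]$ has $\omega_{t_0}\le Cr^2/T$. Summing (3) from $t_0$ gives

$$\sum_{t>t_0}|\phi^t-\phi^{t+2}|^2\le C(r^2/T+r^3)\le Cr^3.$$

Call $\lfloor1/r\rfloor$ consecutive sweeps a *block*, and $\lfloor\sigma^{1/4}\rfloor$ consecutive blocks a *window*. The interval $(t_0,2T]$ contains at least $c\sigma^{3/4}$ disjoint windows. On one of them,

$$\sum_t\left(\frac{|\phi^t-\phi^{t+2}|^2}{r^3}+\frac{\omega_t}{r^2}\right)\le C\sigma^{-3/4}.$$

This window has $O(\sigma^{1/4}/r)$ steps. By the Cauchy–Schwarz inequality, its residuals at times of equal parity differ by $O(r\sigma^{-1/4})$. Consecutive residuals differ by $O(\sqrt{\omega_t})=o(r)$. Also $A^t(\phi^t)\le C\omega_t=o(r^2)$ on the window. Along a subsequence of $T$, it follows that $\phi^t/r\to v$ uniformly on the chosen windows, where $v\ne0$ and $A^\infty(v)=0$. As in Step 1, some $q^*\in\operatorname{supp}\mu^\infty$ is critical but not flat for $v$.

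On these windows every sweep has the form $q\mapsto q+r(Y_v(q)+o(1))$, with the error uniform in $C^1(\Delta)$. This is an Euler scheme for $Y_v$. By the discrete Gronwall inequality, applied to orbits and their derivatives, the block maps converge uniformly in $C^1(\Delta)$ to the time-one map of $Y_v$.

Apply Lemmas 4.3 and 4.4 to the block maps, with a set trapped in a small convex neighborhood of $q^*$. At the starting time $t$ of the window, every line parallel to $e$ meets $\Gamma_t$ in length at most $C\exp(-c\sigma^{1/4})$. Since $\tau_t\le CT$, Lemma 4.5 gives a line with length at least $cT^{-d}$. As $\sigma\ge cT^{1-\gamma/2}$, these bounds are incompatible for large $T$.

**Step 3: $A^\infty$ is positive definite.** By Step 2, $\tau_t=O(t^\varepsilon)$ for every $\varepsilon>0$. Moreover,

$$\sum_{T\le t<2T}h_t\le\sqrt{TD_T}=O(T^{-3/8}),$$

so $\sum_tt^{1/4}h_t<\infty$. Hence $\sum_tt^{1/4}|z^{t+1}(\lambda,\cdot)-z^t(\lambda,\cdot)|<\infty$ almost everywhere. For almost every label with $a_\lambda^\infty>0$, the distance from $q_\lambda^t$ to $q_\lambda^\infty$ is therefore $O(t^{-1/4})$.

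Suppose that $A^\infty(v)=0$ and $v(x)\ne0$. Then $\langle v,q\rangle=0$ on $\operatorname{supp}\mu^\infty$. Choose $q^*$ in this support with $q^*(x)>0$, and let $e$ be the vector from $q^*$ to the vertex of $\Delta$ corresponding to $x$. It is tangent to the face of $q^*$, and it is nonzero because $\langle v,q^*+e\rangle=v(x)$. Extend $\langle v,\cdot\rangle$ bilinearly outside $\Delta$. On a small neighborhood $U$ of $q^*$ we have $|\langle v,q+e\rangle|\ge|v(x)|/2$.

Take a set trapped in $U$ on which the bound $O(t^{-1/4})$ is uniform. Then $|\langle v,q\rangle|\le Ct^{-1/4}$ on $\Gamma_t$. For $q\in\Gamma_t$, the polynomial $s\mapsto\langle v,q+se\rangle$ has degree at most two. If the bounded set $\{s:q+se\in\Gamma_t\}$ has length $\ell>0$, it contains three points at mutual distances at least $\ell/3$. Lagrange interpolation, evaluated at $s=1$, gives

$$|v(x)|/2\le Ct^{-1/4}\ell^{-2}.$$

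Thus $\ell\le Ct^{-1/8}$ for every such line. Since $\tau_t=O(t^\varepsilon)$ for all $\varepsilon>0$, this contradicts Lemma 4.5. ∎

## 13 Proof of Theorem 3.1

**Local stability.** Let $(P_*,\mu_*)$ satisfy the hypotheses of Theorem 4.1. We show that

$$\rho_t\le C\kappa^t\qquad(t\ge0)\tag{10}$$

holds with common constants, $\kappa<1$, for all $(P,\mu^0)$ near $(P_*,\mu_*)$. Measures carry the weak topology, so $\mu^0$ may be atomic.

By Theorem 4.1, the run from $(P_*,\mu_*)$ has $D_t\to0$ and $A^\infty(v)\ge9b^2|v|^2$ for some $b>0$. A step is continuous in $(P,\mu)$, because (1) is jointly continuous in $q\in\Delta$ and $R>0$. The constants of Lemma 4.1 are uniform near $(P_*,\mu_*)$. Given $\eta>0$, we can thus choose $t_0$ and a neighborhood on which

$$D_{t_0}\le\eta,\qquad A^{t_0}(v)\ge4b^2|v|^2.$$

Suppose that $\|z^s-z^{t_0}\|\le b/(3\sqrt n)$ for $t_0\le s\le t$. By Lemma 4.1(c), $A^s(v)\ge b^2|v|^2$ for these $s$. Parts (a) and (d) give $b^2D_s\le C(D_s-D_{s+m})$. Hence

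$$D_s\le\eta(1-c)^{\lfloor(s-t_0)/m\rfloor},\qquad\|z^{t+1}-z^{t_0}\|\le\sum_{s=t_0}^t\sqrt{D_s}\le C\sqrt\eta,$$

with $c\in(0,1)$ and $C$ independent of $\eta$. For small $\eta$, the supposition persists by induction. This proves (10).

**Large deviations.** Rescale so that $\alpha\le1$. For a probability measure $\zeta$ on $[0,1]\times\Delta$ with $\int\alpha\,d\zeta>0$, put

$$\mu(\zeta)=\frac{\int\alpha\,\delta_q\,d\zeta}{\int\alpha\,d\zeta}.$$

This map is continuous on its open domain. The algorithm starts from $\mu(\nu_K)$, where $\nu_K$ is the empirical measure of the sample.

Sanov's theorem (Dembo and Zeitouni 1998, Sect. 6.2) states that the sublevel sets of $\mathrm{KL}(\cdot\|\nu)$ are weakly compact and that, for every weakly closed set $\mathcal F$,

$$\limsup_{K\to\infty}\frac1K\log\Pr(\nu_K\in\mathcal F)\le-\inf_{\zeta\in\mathcal F}\mathrm{KL}(\zeta\|\nu).$$

Let $\mathcal L=\{\zeta:\mathrm{KL}(\zeta\|\nu)\le M+1\}$. Each $\zeta\in\mathcal L$ is absolutely continuous with respect to $\nu$. So $\mu(\zeta)$ is defined and has a density, although its support may be small.

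Local stability therefore applies at every point of the compact set $\mathcal P\times\mathcal L$. By a finite cover and the tube lemma, there is an open set $\mathcal U\supset\mathcal L$ such that (10) holds with common constants on $\mathcal P\times\mathcal U$. Sanov's theorem gives $\Pr(\nu_K\notin\mathcal U)\le Ce^{-MK}$ for all $K$.

**The factor matrices.** Almost surely, all initial entries are positive. By (1) and Lemma 4.1(a), step $t$ changes the logarithm of any entry by at most $C\rho_t$. On the event $\nu_K\in\mathcal U$, summing (10) gives positive limits and (2). The limit is exact because $\rho_t\to0$. ∎

## 14 Proof of Proposition 3.1

All marginals of $P^\circ$ are uniform. Fix a small $\eta>0$ and let $\sum_x|P(x)-P^\circ(x)|\le\eta$. Consider the states satisfying, for all $j$,

$$\sum_{l\ge2}a_l\le\eta,\qquad q_j^l(2)\le\eta\quad(l\ge2),\qquad|q_j^1(1)-\tfrac12|\le2\eta.\tag{11}$$

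In such a state $\hat P=1/8+O(\eta)$ and $R=8P^\circ+O(\eta)$, uniformly in $K$. For $l\ge2$,

$$\langle R,q^l\rangle=\tfrac{11}{12}+O(\eta),\qquad R_j(2;q^l)=\tfrac9{12}+O(\eta).$$

For small $\eta$, a step thus multiplies $a_l$ by at most $23/24$ and does not increase $q_j^l(2)$. After mode $j$ is updated, $\sum_la_lq_j^l$ equals the $j$th marginal of $P$, which yields the last condition in (11). So (11) is invariant. The weights $a_2,\dots,a_K$ tend to zero, and $\hat P$ stays near the uniform tensor, away from $P$.

Let $u_j^l(i)$ be the initial uniform entries. Condition (11) holds if all entries of the first component lie in $[1-\eta,1]$ and, for $l\ge2$ and $j=2,3$,

$$u_1^l(1)\in\Bigl[\frac\eta{16K},\frac\eta{8K}\Bigr],\quad u_1^l(2)\le\frac{\eta^2}{16K},\quad u_j^l(1)\ge\frac12,\quad u_j^l(2)\le\frac\eta2 .$$

This event has probability at least $c(c/K^2)^{K-1}\ge e^{-CK\log K}$. ∎
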